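# A Short Proof of the Restricted Isometry Property for Sub-Nyquist SAR with Quadrature Compressive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the restricted isometry theorem of Yang, Chen, Chen and Xi for quadrature compressive sampling of synthetic aperture radar (SAR) data, in corrected form. As in their work, the echo basis is unitary with a bounded peak value, and the chipping sequences consist of random signs, either independent or equal across pulses. The proof has two steps. Averaging over one chip bounds both tails for a fixed image, and one random test image makes the bound uniform. Talagrand's inequality, the Hanson–Wright inequality and covering nets are not needed. For an isometry level $1/6\le\delta<1$, we obtain the original measurement bound with its factor $32/\delta$, after repairing two algebraic slips in the printed formula. For all $0<\delta<1$, the factor $9/\delta^2$ suffices. We also show that the original factor fails for small $\delta$, and that the exponent 2 cannot be lowered.

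**Keywords:** synthetic aperture radar; compressive sampling; restricted isometry property; concentration of measure

## 1. Introduction

Synthetic aperture radar (SAR) builds an image from the echoes of many wideband pulses, and sampling these echoes at the Nyquist rate is expensive. For sparse scenes, Yang, Chen, Chen and Xi [1] proposed to acquire them by quadrature compressive sampling (QuadCS) [2]. Each echo is multiplied by a random $\pm1$ chipping sequence, filtered, and sampled at a low rate. With $N_a$ pulses, an image $\mathbf x\in\mathbb C^N$ gives $M$ measurements $\mathbf{Ax}$, where

$$\mathbf A=\operatorname{diag}\{\boldsymbol\Phi_1,\dots,\boldsymbol\Phi_{N_a}\}\mathbf D. \tag{1}$$

Here $\mathbf D$ maps the image to its Nyquist-rate echoes, and $\boldsymbol\Phi_l$ describes the sampler during the $l$-th pulse. Stable recovery follows from the restricted isometry property (RIP), that is, from a small value of the restricted isometry constant (RIC)

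$$\delta_s=\max_{\operatorname{card}(S)=s}\|\mathbf A_S^*\mathbf A_S-\mathbf I\|_2 . \tag{2}$$

The main theorem of [1] (Theorem 1 there) asserts, for $0<\delta<1$, that $\delta_s<\delta$ with probability exceeding $1-\eta$ once

$$M\ge\frac{32}{\delta}\,\chi\mu s\Lambda,\qquad \Lambda=s\ln\frac{eN}{s}+4s\ln3+\ln\frac4\eta . \tag{3}$$

In (3), $\chi=1$ for independent chipping sequences and $\chi=N_a$ for equal ones. The number $\mu$ bounds the peak-to-average power ratio of a point echo, and is set by the duty cycle and the antenna pattern. We have repaired two slips in the printed formula, as explained in Section 2.2.

The argument in [1] applies Talagrand's inequality to a fixed image and then uses a covering net, in the manner of [3]. The shortest alternative we know of replaces Talagrand's inequality by the Hanson–Wright inequality. That inequality has been proved by decoupling [4], by logarithmic Sobolev inequalities in the case of signs [5], and most simply by replacing the variables with Gaussians one at a time [6]; see [7] for sharp constants. Written out in full, this route needs a Gaussian comparison, an estimate for a Gaussian quadratic form, bounds on two matrix norms, a covering number estimate, and a passage from the net to the sphere. Gershgorin's theorem can replace the net, as in [8], but it turns the term $s\ln(1/\eta)$ into $s^2\ln(1/\eta)$.

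Deeper tools improve the dependence on $s$. The chaining theorem of [9] gives bounds that are linear in $s$ up to logarithms, with unspecified constants, for random block diagonal matrices [10] and for randomly modulated tight frames [11]. The latter class contains (1) when the sequences are independent. Our aim is a simple proof of the explicit bound, and we do not improve on those results.

The proof in this paper has two steps.

1. For a fixed image, the energy error is a quadratic form in the chips, and its squared gradient is bounded by an affine function of the error itself. Averaging over one chip and using $|\tanh z|\le|z|$ then controls both tails.
2. If the RIP fails on a support, a random test image on that support detects the failure with probability at least $81^{1-s}$. This probability is computed in one line and replaces the whole net argument.

Both devices have a history. The first is a direct form of Chatterjee's method of exchangeable pairs [12, Theorem 1.5], whose applicability to quadratic forms in signs is noted in [13]. Testing an extreme eigenvalue with a random vector goes back at least to Dixon [14], and averaging is used in place of nets in [15]. Our contribution is their combination for QuadCS, which treats both settings of the chipping sequences at once and requires no outside concentration or covering theorem.

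The assertion of [1] cannot be proved for all $\delta$, because it is false for small $\delta$. We prove it for $\delta\ge1/6$, which includes the value $\sqrt2-1$ used for image recovery in [1]. For smaller $\delta$, we prove it with a factor of order $\delta^{-2}$ and show that this exponent is necessary.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The proofs are collected in Appendix A.

### Notation

We write $[N]=\{1,\dots,N\}$. The matrix $\mathbf A_S$ consists of the columns of $\mathbf A$ indexed by $S$. The symbols $(\cdot)^T$, $\overline{(\cdot)}$, $(\cdot)^*$, $\otimes$ and $\circ$ stand for transpose, conjugate, adjoint, Kronecker product and entrywise product. For matrices, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2. Sub-Nyquist SAR Model

In this section, we recall the model of [1] and record the properties that the proof uses.

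### 2.1. Frequency-Domain Representation

Each pulse has $N_r$ Nyquist samples, $M_r$ measurements and $L\ge\max\{M_r,N_r\}$ chips. Thus $N=N_rN_a$ and $M=M_rN_a$. The matrix $\mathbf D\in\mathbb C^{N\times N}$ is unitary. Each chipping sequence $\mathbf p_l\in\{\pm1\}^L$ has independent uniform entries. The sequences are either mutually independent ($\chi=1$) or all equal ($\chi=N_a$).

With $\omega=e^{-j2\pi/L}$, the measurement matrices are

$$\boldsymbol\Phi_l=\frac1{\sqrt{M_r}}\mathbf F_m^*\mathbf T_l\mathbf F_r,\qquad (\mathbf T_l)_{a,b}=\frac1{\sqrt L}\sum_{i=1}^L(\mathbf p_l)_i\,\omega^{(a-b+c)i}, \tag{4}$$

for $a\in[M_r]$ and $b\in[N_r]$. Here $\mathbf F_m$ and $\mathbf F_r$ are unitary discrete Fourier transform (DFT) matrices, and $c$ is a fixed integer. Splitting the power of $\omega$ gives $\boldsymbol\Phi_l=\mathbf B\operatorname{diag}(\mathbf p_l)\mathbf W$, where

$$\mathbf B=\frac1{\sqrt{M_r}}\mathbf F_m^*\big[\omega^{(a+c)i}\big]_{a,i},\qquad \mathbf W=\frac1{\sqrt L}\big[\omega^{-ib}\big]_{i,b}\mathbf F_r .$$

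The columns of $\mathbf B$ have unit norm, and orthogonality of the Fourier vectors gives

$$\mathbf{BB}^*=\kappa\mathbf I,\qquad \mathbf W^*\mathbf W=\mathbf I,\qquad \kappa=L/M_r\ge1. \tag{5}$$

Put $\mathbf K=(\mathbf I_{N_a}\otimes\mathbf W)\mathbf D$, so that $\mathbf K^*\mathbf K=\mathbf I$. If $\mathbf u=\mathbf{Kx}$ is cut into blocks $\mathbf u_l\in\mathbb C^L$, then

$$\|\mathbf{Ax}\|_2^2=\sum_{l=1}^{N_a}\|\mathbf B(\mathbf p_l\circ\mathbf u_l)\|_2^2 . \tag{6}$$

Throughout the paper, $\mu$ is any number satisfying

$$\max_{i,n}|(\mathbf K)_{i,n}|^2\le\frac{\mu}{LN_a}. \tag{7}$$

### 2.2. Remarks

A column of $\mathbf K$ is the echo of one scatterer, resampled at the chip rate and scaled to unit energy. In the signal model of [1], its modulus during pulse $l$ is proportional to the antenna weight $a_l$ on $\xi L$ chips and vanishes on the others, where $\xi$ is the duty cycle. Its largest squared modulus is therefore

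$$\frac{\max_l a_l^2}{\xi L\sum_l a_l^2}=\frac{\varpi^2}{\xi LN_a},$$

where $\varpi$ is the ratio of the peak of the antenna pattern to its root mean square. So $\mu=\varpi^2/\xi$, in agreement with Equation (A29) of [1]. This description of the envelope and the unitarity of $\mathbf D$ are physical idealizations made in [1]. Our results hold exactly for every unitary $\mathbf D$ and every $\mu$ satisfying (7).

Condition (3) differs from the printed Equation (41) of [1] in two places. First, the printed formula has $\ln(\eta/4)$, whereas solving Equation (A41) there gives $\ln(4/\eta)$. Second, it has $1/(\xi\varpi^2)$ in place of $\mu$, because $\varpi$ is inverted between Equations (A29) and (A30). The two expressions coincide for the ideal pattern $\varpi=1$.

## 3. Restricted Isometry Property (RIP) Analysis

In this section, $\mathbf A$ is the matrix of Section 2.1, $\mu$ satisfies (7), and $s\in[N]$. We begin with a concentration inequality for one image.

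**Lemma 1.** *For every $s$-sparse unit vector $\mathbf x\in\mathbb C^N$ and every $t>0$,*

$$\mathbb P\left(\left|\|\mathbf{Ax}\|_2^2-1\right|\ge t\right)\le2\exp\left(-\frac{t^2M}{4(1+t)\chi\mu s}\right). \tag{8}$$

**Proof.** See Appendix A.1. □

Applying the lemma to a random test image yields the main result.

**Theorem 1.** *Let $0<\delta<1$ and $0<\eta<1$. Then $\delta_s<\delta$ with probability exceeding $1-\eta$ whenever*

$$M\ge C_\delta\,\chi\mu s\left(s\ln\frac{eN}{s}+4s\ln3+\ln\frac4\eta\right),\qquad C_\delta=\frac{9(1+\delta)}{2\delta^2}. \tag{9}$$

**Proof.** See Appendix A.2. □

Independent sequences thus reduce the sufficient number of measurements by the factor $N_a$ at every level $\delta$. This is the diversity gain of [1]. Since $C_\delta\le9/\delta^2$, and since $\delta C_\delta=\frac92(1+1/\delta)\le31.5$ for $\delta\ge1/6$, we obtain the following.

**Corollary 1.** *For $1/6\le\delta<1$, condition (3) implies the conclusion of Theorem 1. The same holds for all $0<\delta<1$ if $32/\delta$ is replaced by $9/\delta^2$.*

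In [1], the factor $1/\delta$ arises between Equations (A18) and (A19), where an inclusion of events is used in the wrong direction. The next result shows that no other argument can supply this factor for small $\delta$. It plays no part in the proof of Theorem 1.

**Proposition 1.**

*(a) Every $M\times N$ matrix with $1\le M<N$ satisfies $\delta_2\ge\sqrt{N-M}/N$. Consequently, Theorem 1 becomes false if $C_\delta$ is replaced by $C\delta^{-r}$, for any constants $C>0$ and $0<r<2$.*

*(b) For each fixed $0<\delta\le1/8$, there is an instance of the model of Section 2.1, with $\chi=\mu=s=1$ and a suitable unitary $\mathbf D$, in which (3) holds for some $\eta\in(0,1)$ but $\mathbb P(\delta_1>\delta)>\eta$.*

**Proof.** See Appendix A.3. □

For $1/8<\delta<1/6$, Theorem 1 gives (3) with 41 in place of 32. We do not decide whether 32 suffices in this interval.

## 4. Conclusions

For a unitary echo basis with peak bound (7), we derived the RIP of QuadCS-based SAR by averaging over one chip and over one random test image. The argument covers independent and equal chipping sequences together. It gives the measurement bound (3) for $\delta\ge1/6$, and a bound with the necessary exponent of $\delta$ at all levels.

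## Abbreviations

| | |
|---|---|
| SAR | Synthetic aperture radar |
| QuadCS | Quadrature compressive sampling |
| RIP | Restricted isometry property |
| RIC | Restricted isometry constant |
| DFT | Discrete Fourier transform |

## Appendix A

### Appendix A.1

We prove Lemma 1. Put $Z=\|\mathbf{Ax}\|_2^2-1$, $v=\chi\mu s/M$, $\mathbf u=\mathbf{Kx}$ and $\mathbf w_l=\mathbf p_l\circ\mathbf u_l$. Then $\sum_l\|\mathbf w_l\|_2^2=1$. Since $\|\mathbf x\|_1^2\le s$ and $LN_a=\kappa M$, (7) gives $\chi\|\mathbf u\|_\infty^2\le v/\kappa$.

The matrix $\mathbf G=\mathbf B^*\mathbf B-\mathbf I$ has zero diagonal, and (5) gives $\mathbf G^2=(\kappa-1)\mathbf I+(\kappa-2)\mathbf G$. By (6),

$$Z=\sum_l\mathbf w_l^*\mathbf G\mathbf w_l=\sum_l\mathbf p_l^T\mathbf H_l\mathbf p_l,\qquad \mathbf H_l=\operatorname{Re}\{\operatorname{diag}(\overline{\mathbf u}_l)\,\mathbf G\operatorname{diag}(\mathbf u_l)\}.$$

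For independent sequences, stack the $\mathbf p_l$ into $\mathbf p$ and let $\mathbf H=\operatorname{diag}\{\mathbf H_l\}$. For equal sequences, let $\mathbf p=\mathbf p_1$ and $\mathbf H=\sum_l\mathbf H_l$. In both cases $Z=\mathbf p^T\mathbf{Hp}$, the entries $p_k$ are independent signs, and $\mathbf H$ is real symmetric with zero diagonal.

Let $\mathbf h=\mathbf{Hp}$. Using the Cauchy–Schwarz inequality in the case of equal sequences, we have

$$\|\mathbf h\|_2^2\le\chi\sum_l\|\mathbf H_l\mathbf p_l\|_2^2\le\chi\|\mathbf u\|_\infty^2\sum_l\|\mathbf{Gw}_l\|_2^2\le\frac v\kappa\big(\kappa-1+(\kappa-2)Z\big). \tag{A1}$$

Now let $\varphi(\lambda)=\mathbb Ee^{\lambda Z}$. Because $\mathbf H$ has zero diagonal, neither $h_k$ nor $Z-2p_kh_k$ depends on $p_k$. Averaging the $k$-th term below over $p_k$ therefore gives

$$\varphi'(\lambda)=\sum_k\mathbb E\big[p_kh_ke^{\lambda Z}\big]=\sum_k\mathbb E\big[h_k\tanh(2\lambda h_k)\,e^{\lambda Z}\big].$$

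From $|\tanh z|\le|z|$, (A1) and $|\kappa-2|\le\kappa$, we obtain

$$|\varphi'(\lambda)|\le2|\lambda|\,\mathbb E\big[\|\mathbf h\|_2^2e^{\lambda Z}\big]\le2v|\lambda|\big(\varphi(\lambda)+|\varphi'(\lambda)|\big). \tag{A2}$$

Set $\lambda_0=t/(2v(1+t))$. For $|\lambda|\le\lambda_0$ we have $1-2v|\lambda|\ge1/(1+t)$, so (A2) gives $|(\ln\varphi)'(\lambda)|\le2v(1+t)|\lambda|$. Integrating from $0$ gives $\ln\varphi(\pm\lambda_0)\le v(1+t)\lambda_0^2=\lambda_0t/2$. By Markov's inequality,

$$\mathbb P(|Z|\ge t)\le e^{-\lambda_0t}\big(\varphi(\lambda_0)+\varphi(-\lambda_0)\big)\le2e^{-\lambda_0t/2},$$

which is (8). □

### Appendix A.2

We prove Theorem 1. Fix a support $S$ of size $s$, and put $\mathbf Q=\mathbf A_S^*\mathbf A_S-\mathbf I$ and $t=79\delta/81$. Independently of the chips, draw a standard complex Gaussian vector $\mathbf g\in\mathbb C^S$, and let $\mathbf x=\mathbf g/\|\mathbf g\|_2$.

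Condition on chips for which $\|\mathbf Q\|_2\ge\delta$. Take an orthonormal eigenbasis of $\mathbf Q$ whose first eigenvalue has modulus $\|\mathbf Q\|_2$. In this basis, the squared moduli $\tau_1,\dots,\tau_s$ of the coordinates of $\mathbf g$ are independent exponential variables of mean one. With $R=\tau_2+\dots+\tau_s$,

$$\mathbb P(\tau_1\ge80R)=\mathbb Ee^{-80R}=81^{1-s},$$

and on this event

$$|\mathbf x^*\mathbf{Qx}|\ge\|\mathbf Q\|_2\,\frac{\tau_1-R}{\tau_1+R}\ge t .$$

Conditioning on $\mathbf x$ instead, we can apply Lemma 1. Since $4(1+t)/t^2\le C_\delta$, the two estimates combine to give

$$81^{1-s}\,\mathbb P(\|\mathbf Q\|_2\ge\delta)\le\mathbb P(|\mathbf x^*\mathbf{Qx}|\ge t)\le2\exp\left(-\frac{M}{C_\delta\chi\mu s}\right). \tag{A3}$$

There are at most $(eN/s)^s$ supports, so (9) yields

$$\mathbb P(\delta_s\ge\delta)\le2\left(\frac{eN}{s}\right)^s3^{4s}e^{-\Lambda}=\frac\eta2<\eta .\qquad\square$$

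### Appendix A.3

We prove Proposition 1.

(a) This is a rank argument of the type used by Welch [16]. The Hermitian matrix $\mathbf A^*\mathbf A-\mathbf I$ has the eigenvalue $-1$ with multiplicity at least $N-M$. Each of its entries lies in a $2\times2$ principal submatrix, and so has modulus at most $\delta_2$. Hence

$$N-M\le\|\mathbf A^*\mathbf A-\mathbf I\|_F^2\le N^2\delta_2^2 .$$

Now let $N\to\infty$ along any family with $M/N<1$ fixed and $\chi\mu$ bounded. For example, $N_a=1$ and $\mathbf D=\mathbf F_r^*$ give $\chi=\mu=1$. For $s=2$ and $\eta=1/2$, the modified condition holds with $\delta=O((\ln N/N)^{1/r})=o(N^{-1/2})$. But $\delta_2\ge\sqrt{1-M/N}\,N^{-1/2}$ for every choice of chips, so the conclusion fails for large $N$.

(b) Take independent sequences, $M_r=1$ and $N_r=L$, so that $M=N_a$ and $N=LM$. Then $\mathbf B$ is a row with unimodular entries. Also $\mathbf W$ is unitary, so every unitary $\mathbf K$ arises from some unitary $\mathbf D$. Multiply the rows of the $N\times N$ unitary DFT matrix by phases so that every block of its first column equals $\mathbf B^*/\sqrt N$, and take the result as $\mathbf K$. Then (7) holds with $\mu=1$, and the first column of $\mathbf A$ has squared norm

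$$\frac1M\sum_{l=1}^MY_l^2,\qquad Y_l=\frac1{\sqrt L}\sum_{i=1}^L(\mathbf p_l)_i .$$

For independent standard real Gaussians $g_l$, Cramér's theorem [17, Theorem 2.2.3] gives

$$\lim_{k\to\infty}-\frac1k\ln\mathbb P\Big(\sum_{l=1}^kg_l^2>(1+\delta)k\Big)=\frac{\delta-\ln(1+\delta)}2<\frac{\delta^2}4\le\frac\delta{32}.$$

Hence there are $0<\gamma<\delta/32$ and $k$ for which this probability exceeds $e^{-\gamma k}$. By the central limit theorem, we can fix $L$ so large that the same is true with $Y_l$ in place of $g_l$.

For $M$ a multiple of $k$, split the pulses into $M/k$ independent groups of size $k$. This gives $\mathbb P(\delta_1>\delta)>e^{-\gamma M}$. With $\eta=e^{-\gamma M}$ and $s=1$, condition (3) reads

$$M\ge\frac{32}\delta\big(\ln(324\,eLM)+\gamma M\big),$$

which holds for large $M$ because $32\gamma/\delta<1$. □
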